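\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\BF{\mathcal{B}_F}
\def\cR{\mathcal{R}}
\def\ee{\varepsilon}

\title{On the completeness of the entropy summary function\\ combined with one persistence silhouette}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Betti curve, the entropy summary function and persistence silhouettes have been observed to carry complementary information about a persistence barcode. We prove that together they carry all of it, provided that the weight of the silhouette is generic. More precisely, the total length, the entropy summary function and one unnormalized silhouette determine every finite barcode. There is no bound on the number of intervals and no general position assumption. The weight can be taken arbitrarily close to the usual one, and the resulting invariant is stable. We also show that no finite family of weighted Betti curves, seen in $L^1$, has this property. Neither does any finite family of silhouettes, nor any finite mixture of the two that uses only power and entropy weights.
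\end{abstract}

\section{Introduction}

In topological data analysis, a dataset is turned into a filtration, and the persistent homology of the filtration is recorded in a barcode \cite{EH}. Before a learning algorithm is applied, the barcode is often replaced by a few real functions of one variable. Many of these summary functions are built in one of two ways:
\begin{enumerate}
\item Place a step over each interval and add the steps with some weights. This gives the Betti curve and its weighted versions \cite{CL}.
\item Place a tent over each interval and add the tents with some weights. After normalization, this gives the persistence silhouettes \cite{Sil}.
\end{enumerate}

Atienza, Gonzalez-Diaz and Soriano-Trigueros \cite{AGS} introduced a summary of the first kind, the entropy summary function (ES-function), in which each interval is weighted by its contribution to persistent entropy. They proved that it is stable, and that it separates some barcodes having the same Betti curve and the same persistent entropy. From their experiments they concluded that the Betti curve, the normalized ES-function and silhouettes complement each other. This suggests a question: \emph{can the Betti curve, the ES-function and a silhouette, taken together, determine the barcode?}

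Earlier results on injectivity concern other kinds of summaries. Persistence landscapes \cite{Bubenik} determine the barcode, but no fixed finite number of landscape functions does. Tropical coordinates \cite{Kalisnik} separate barcodes, but the number of coordinates grows with the number of intervals. Chung, Hull, Lawson and Pritchard \cite{CHLP} review several summaries, including the ES-function and silhouettes, and point out that only landscapes are known to be injective. They prove injectivity for the unweighted persistence surface, a function of two variables, and a partial result for a smoothed Betti curve. The barcodes sharing a given Betti curve are counted in \cite{ABCDG}. We know of no result saying that a fixed finite list of weighted Betti curves and silhouettes determines all barcodes.

The purpose of this paper is to prove such a result (Theorem~\ref{main}). For almost every small perturbation $h$ of a given weight, two finite barcodes are equal as soon as they have the same total length, the same ES-function and the same sum of tents with weight $h$. The total length is the integral of the Betti curve, so three functions are enough. Only the weight is generic: once chosen, it works for all barcodes, however large or degenerate. On the other hand, finitely many sums of steps never suffice as elements of $L^1$, and neither do finitely many sums of tents (Theorem~\ref{oneshape}). In this sense the two kinds of summary really are complementary. The perturbation cannot be omitted either (Theorem~\ref{powers}).

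The proof compares two numbers. If two different barcodes have the same sum of tents, then the values of $h$ at certain lengths satisfy some number $\rho$ of independent linear equations. We show that equality of the ES-functions confines those lengths to a manifold of dimension at most $\rho-1$. This is the main new step, and it uses a valuation adapted to the pair of barcodes. The other tools are borrowed. The dimension count for a random perturbation is the one used in embedding theorems \cite{SYC} and for injective functions of multisets \cite{AGARD}. Encoding configurations by polynomials, and multiplying binomials to obtain indistinguishable ones, is standard in discrete tomography \cite{HT}. Lemma~\ref{hobby} is a form of the Hobby--Rice theorem \cite{HR}.

Section 2 fixes the notation. Section 3 contains the completeness and stability results. Section 4 constructs barcodes that the other families cannot distinguish. Section 5 collects conclusions and open questions.

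\section{Background}

We work directly with barcodes and refer to \cite{EH} for persistent homology. The notation follows \cite{AGS}.

\begin{notation}
Let $\BF$ be the set of finite multisets $A=\{[x_i^a,y_i^a)\}_{1\le i\le n_a}$ of bounded nonempty intervals of $\RR$. We write $\ell_i^a=y_i^a-x_i^a$ for the lengths, $L_a=\sum_i\ell_i^a$ for the total length and $p_i^a=\ell_i^a/L_a$ for the normalized lengths. For $p>0$ let $\eta(p)=-p\log_2p$. The persistent entropy of $A$ is $E(A)=\sum_i\eta(p_i^a)$.
\end{notation}

\begin{definition}[step and tent summaries]
A \emph{weight} is a continuous function $h:(0,1]\to\RR$. For $A\in\BF$, let $w_i^a$ be the indicator function of $[x_i^a,y_i^a]$ and let $\Lambda_i^a(t)=\max\{0,\min\{t-x_i^a,\,y_i^a-t\}\}$. Define
\[
S_h(A)=\sum_{i=1}^{n_a}h(p_i^a)\,w_i^a,\qquad T_h(A)=\sum_{i=1}^{n_a}h(p_i^a)\,\Lambda_i^a .
\]
\end{definition}

The \emph{Betti curve} is $\beta(A)=S_1(A)$, and its integral is $L_a$. The \emph{ES-function} is $S(A)=S_\eta(A)$, and the \emph{NES-function} is $S(A)/\|S(A)\|_1$. For $h>0$, the \emph{silhouette} with weight $h$ is $T_h(A)/\sum_ih(p_i^a)$. The choice $h(p)=p^q$ gives the power-weighted silhouettes of \cite{Sil}. We call $T_h(A)$ the \emph{unnormalized silhouette}.

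Step summaries are usually compared in the $L^1$ norm, which ignores the values at the jumps. We will therefore distinguish equality almost everywhere (a.e.) from equality everywhere.

\begin{example}
Let $A=\{[0,1),[1,3),[4,5)\}$ and $B=\{[0,2),[2,3),[4,5)\}$. The normalized lengths are $\frac14,\frac14,\frac12$ in both cases, and $\eta(\frac14)=\eta(\frac12)=\frac12$. Hence $E(A)=E(B)$, and $\beta(A)=\beta(B)=2S(A)=2S(B)$ a.e.
\end{example}

\begin{definition}[Wasserstein distance]
For $A,B\in\BF$, the distance $d_1(A,B)$ is the minimum of $\sum_i\max\{|x_i^a-x_i^b|,|y_i^a-y_i^b|\}$ over all ways of pairing the intervals of $A$ with those of $B$, after adding intervals of length zero to both.
\end{definition}

Finally, recall that a \emph{valuation} on a field $K$ is a homomorphism $v$ from $K^*$ to an ordered abelian group, extended by $v(0)=\infty$, such that $v(x+y)\ge\min\{v(x),v(y)\}$. Its \emph{residue field} is $\{v\ge0\}/\{v>0\}$, and it has characteristic zero if $v$ vanishes on $\QQ^*$. By Chevalley's theorem, a valuation extends to any larger field, possibly with a larger group of values \cite[Section 3.1]{EP}.

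\section{Completeness of the ES-function and one silhouette}

We first translate equality of summaries into algebraic identities. Then we prove three lemmas, deduce the main theorem, and check that the resulting invariant is stable.

\subsection{Barcodes as polynomials with real exponents}

For $\mathbb K\in\{\ZZ,\QQ,\RR\}$, let $\cR_{\mathbb K}$ be the ring of finite formal sums $\sum_{x\in\RR}c_xz^x$ with $c_x\in\mathbb K$, where $z^xz^y=z^{x+y}$. Looking at smallest exponents shows that it is an integral domain. Note that $\cR_\RR=\RR\otimes_\QQ\cR_\QQ$.

\begin{definition}[difference polynomials]
For $A,B\in\BF$ and $\ell>0$, let
\[
P_\ell=\sum_{i:\ \ell_i^a=\ell}z^{x_i^a}-\sum_{i:\ \ell_i^b=\ell}z^{x_i^b}\ \in\cR_\ZZ .
\]
\end{definition}

Only finitely many $P_\ell$ are nonzero, and they all vanish if and only if $A=B$.

\begin{lemma}\label{jumps}
Suppose that $L_a=L_b=L>0$, and let $h$ be a weight. With sums over the $\ell$ such that $P_\ell\neq0$:
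\begin{itemize}
\item[(a)] $S_h(A)=S_h(B)$ a.e.\ if and only if $\sum_\ell h(\ell/L)(1-z^\ell)P_\ell=0$.
\item[(b)] $T_h(A)=T_h(B)$ if and only if $\sum_\ell h(\ell/L)(1-z^{\ell/2})^2P_\ell=0$.
\item[(c)] $S_h(A)=S_h(B)$ everywhere if and only if they are equal a.e.\ and $\sum_\ell h(\ell/L)P_\ell=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $z^x$ with the Dirac mass at $x$. The sum in (a) is the distributional derivative of $S_h(A)-S_h(B)$, and the sum in (b) is the second derivative of $T_h(A)-T_h(B)$. Both functions have compact support and the second one is continuous, so (a) and (b) follow. If the step function $D=S_h(A)-S_h(B)$ vanishes a.e., then all its left limits vanish. Hence $D(t)=D(t)-D(t^-)$, which is the coefficient of $z^t$ in $\sum_\ell h(\ell/L)P_\ell$. This gives (c).
\end{proof}

\subsection{Preliminary lemmas}

The terms of the three sums in Lemma~\ref{jumps} are related in the following way.

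\begin{definition}[linked system]
A \emph{linked system} consists of distinct positive numbers $p_1,\dots,p_m$, with $m\geq1$, and nonzero elements $f_j,g_j\in\cR_\QQ$ such that, for some $\theta>0$ and $\kappa\in\{0,1\}$,
\begin{equation}\label{link}
(1-Z_j)f_j=(1+\kappa Z_j)g_j\quad\text{for }1\le j\le m,\qquad\text{where }Z_j=z^{\theta p_j}.
\end{equation}
We write $r$ for the dimension of the $\QQ$-span of $p_1,\dots,p_m$, and $\rho$ for the dimension of the $\QQ$-span of $g_1,\dots,g_m$.
\end{definition}

The first lemma extracts a triangular system of at least $r-\rho+1$ scalar equations from any linear relation among the $f_j$.

\begin{lemma}\label{triangular}
For every linked system there are an integer $s\ge\max\{0,r-\rho+1\}$, indices $j_1,\dots,j_s$ and $\QQ$-linear maps $\varphi_1,\dots,\varphi_s:\cR_\QQ\to\QQ$ such that the sets $J_i=\{j:\varphi_i(f_j)\ne0\}$ satisfy:
\begin{itemize}
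\item[(i)] $j_i\in J_i$, and no other $j\in J_i$ has $p_j\in\QQ\,p_{j_i}$;
\item[(ii)] $p_{j_i}$ is not in the $\QQ$-span of $\{p_j: j\in J_1\cup\dots\cup J_{i-1}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be the fraction field of $\cR_\QQ$ and let $K_0=\QQ(g_2/g_1,\dots,g_m/g_1)$. Completing $g_1$ to a basis of the span of the $g_j$, we see that $K_0$ is generated over $\QQ$ by $\rho-1$ elements. Monomials with $\QQ$-linearly independent exponents are algebraically independent, so $\QQ(Z_1,\dots,Z_m)$ has transcendence degree at least $r$. Therefore the transcendence degree $s$ of $K_0(Z_1,\dots,Z_m)$ over $K_0$ satisfies $s\ge r-\rho+1$. If $s=0$ there is nothing more to prove.

Say that $j$ and $j'$ are in the same \emph{class} if $p_j/p_{j'}\in\QQ$. In that case $Z_j$ is algebraic over $\QQ(Z_{j'})$. So we can choose a transcendence basis $Z_{j_1},\dots,Z_{j_s}$ over $K_0$ in which each $p_{j_i}$ is the largest number of its class. Write the numbers of that class as positive integer multiples of some $\lambda_i>0$, with $p_{j_i}=N_i\lambda_i$, and put $\zeta_i=z^{\theta\lambda_i}$. Then $Z_{j_i}=\zeta_i^{N_i}$, while every other $j$ in the class has $Z_j=\zeta_i^{\,n}$ for some $0<n<N_i$.

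\smallskip
\emph{The valuation.} Let $\Phi_N$ be the $N$-th cyclotomic polynomial and let $t_i=\Phi_{N_i}(\zeta_i)$. Since $Z_{j_i}$ is algebraic over $\QQ(t_i)$, the elements $t_1,\dots,t_s$ are algebraically independent over $K_0$. Put $\gamma_i=s+1-i$, so that $\gamma_1>\dots>\gamma_s>0$. Give $t_i$ the degree $\gamma_i$, and assign to each nonzero polynomial in $K_0[t_1,\dots,t_s]$ the least degree of its monomials. This defines a valuation on $K_0(t_1,\dots,t_s)$. Extend it to a valuation $v$ on $K$. It vanishes on $K_0^*$, and $v(t_i)=\gamma_i$.

As $\Phi_{N_i}$ is monic and $v(t_i)>0$, we have $v(\zeta_i)\ge0$, and the residue of $\zeta_i$ is a root of $\Phi_{N_i}$. The residue field has characteristic zero, so this residue is a root of unity of order exactly $N_i$. In particular, $v(\Phi_n(\zeta_i))=0$ for $n<N_i$. Writing $\omega_j=v(1-Z_j)$, we obtain
\begin{equation}\label{omega}
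\omega_{j_i}=\gamma_i,\qquad \omega_j=0\ \text{ for every other $j$ in the class of $j_i$.}
\end{equation}

\smallskip
\emph{The linear maps.} By \eqref{link},
\[
\frac{f_j}{g_1}=\frac{g_j}{g_1}\Big(\frac{1+\kappa}{1-Z_j}-\kappa\Big),
\]
and $v(g_j/g_1)=0$ because $g_j/g_1\in K_0^*$. Hence $v(f_j/g_1)=-\omega_j$ if $\omega_j>0$, and $v(f_j/g_1)\ge0$ otherwise. The set
\[
U_i=\{f\in\cR_\QQ: v(f/g_1)>-\gamma_i\}
\]
is a $\QQ$-subspace that does not contain $f_{j_i}$. Choose a linear map $\varphi_i$ vanishing on $U_i$ with $\varphi_i(f_{j_i})=1$. Then $j_i\in J_i$ and
\begin{equation}\label{support}
j\in J_i\ \Longrightarrow\ \omega_j\ge\gamma_i .
\end{equation}
Property (i) follows from \eqref{omega} and \eqref{support}.

To prove (ii), note that $\{Z\in K:v(1-Z)>\gamma_i\}$ is a multiplicative group. By \eqref{support}, it contains $Z_j$ for all $j\in J_1\cup\dots\cup J_{i-1}$. If (ii) failed, it would therefore contain $Z_{j_i}^n$ for some $n\ge1$. But
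\[
1-Z_{j_i}^n=(1-Z_{j_i})(1+Z_{j_i}+\dots+Z_{j_i}^{n-1}),
\]
and the second factor has residue $n\neq0$. So $v(1-Z_{j_i}^n)=\gamma_i$, a contradiction.
\end{proof}

The next lemma is where the entropy weight is used. Some scalar equations for $\eta$ carry no information: for example, $4\eta(p)-4\eta(2p)+\eta(4p)=0$ for all $p$. Property (i) rules out equations of this type.

\begin{lemma}\label{manifolds}
There is a countable family $\mathcal M$ of smooth submanifolds of the spaces $(0,\infty)^m$, $m\ge1$, with the following property. If a linked system satisfies $\sum_j\eta(p_j)f_j=0$, then $p=(p_1,\dots,p_m)$ lies on a member of $\mathcal M$ of dimension at most $\rho-1$.
\end{lemma}

\begin{proof}
Let $V\subseteq\RR^m$ be the space of vectors satisfying all the rational linear relations that $p$ satisfies. It contains $p$, is defined over $\QQ$ and has dimension $r$. Take $s$, $j_i$, $\varphi_i$ and $J_i$ from Lemma~\ref{triangular}, and put
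\[
u_{ij}=\varphi_i(f_j)\in\QQ,\qquad F_i(x)=\sum_{j\in J_i}u_{ij}\,\eta(x_j)\quad\text{for }x\in(0,\infty)^m .
\]
Applying the $\RR$-linear extension of $\varphi_i$ to the hypothesis gives $F_i(p)=0$.

By (ii), there is a $\QQ$-linear map $\sigma_i:\RR\to\QQ$ with $\sigma_i(p_{j_i})=1$ and $\sigma_i(p_j)=0$ for $j\in J_1\cup\dots\cup J_{i-1}$. The vector $\xi_i$ with coordinates $\xi_{ij}=\sigma_i(p_j)$ belongs to $V\cap\QQ^m$. If $D_i$ denotes the derivative in the direction $\xi_i$, then
\begin{equation}\label{zero}
D_iF_{i'}\equiv0\quad\text{for }i'<i .
\end{equation}
Moreover, for $t$ near $0$,
\[
\frac{d^2}{dt^2}F_i(p+t\xi_i)=-\frac1{\ln2}\sum_{j\in J_i,\ \xi_{ij}\ne0}\frac{u_{ij}\,\xi_{ij}}{t+p_j/\xi_{ij}} .
\]
The term $j=j_i$ has a pole at $t=-p_{j_i}$. Another term with the same pole would have $p_j=\xi_{ij}p_{j_i}$, which (i) excludes. So this rational function is not zero, and the analytic function $t\mapsto F_i(p+t\xi_i)$ has a zero of finite order $\nu_i+1\ge1$ at $t=0$.

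Let $G_i=D_i^{\nu_i}F_i$. Then $p$ belongs to
\[
M=\{x\in V\cap(0,\infty)^m:\ G_i(x)=0\text{ and }D_iG_i(x)\ne0\text{ for }1\le i\le s\}.
\]
By \eqref{zero}, at every point of $M$ the matrix $(D_iG_{i'})$ is triangular with nonzero diagonal. The implicit function theorem shows that $M$ is a submanifold of dimension $r-s\le\rho-1$. Finally, $M$ is determined by $m$, $V$ and the finitely many rational numbers $u_{ij},\xi_{ij},\nu_i$. Hence only countably many manifolds arise.
\end{proof}

We now specify what we mean by a generic weight.

\begin{definition}[random perturbation]\label{random}
Let $h_0$ be a $C^1$ function on $(0,\infty)$ and let $\ee>0$. The \emph{random $\ee$-perturbation} of $h_0$ is
\[
h(p)=h_0(p)+\ee\sum_{k\ge1}c_k\frac{p^k}{k!},
\]
where the $c_k$ are independent and uniformly distributed on $[0,1]$.
\end{definition}

The difference $h-h_0$ is an entire function. On $[0,1]$, it and all its derivatives lie between $0$ and $3\ee$.

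\begin{lemma}\label{generic}
Let $W$ be a $\rho\times m$ matrix of rank $\rho$, and let $M\subseteq(0,\infty)^m$ be a smooth submanifold of dimension less than $\rho$. Almost surely, no $x\in M$ with distinct coordinates satisfies $W\big(h(x_1),\dots,h(x_m)\big)^{\top}=0$.
\end{lemma}

\begin{proof}
Let $M'$ be the open subset of $M$ where the coordinates are distinct. The pairs $(x,c)$ solving the equation form a closed subset of the $\sigma$-compact space $M'\times[0,1]^{\mathbb N}$. So the set of bad sequences $c$ is $\sigma$-compact, and in particular measurable.

Fix $c_k$ for $k>m$, and regard the left-hand side of the equation as a $C^1$ map $M'\times\RR^m\to\RR^\rho$ in the variables $x$ and $(c_1,\dots,c_m)$. Its derivative with respect to $(c_1,\dots,c_m)$ is $\ee\,W\cdot(x_j^k/k!)_{1\le j,k\le m}$. The last matrix is invertible, by Vandermonde's formula, so the map is a submersion. Its zero set is therefore empty or a $C^1$ manifold of dimension $\dim M+m-\rho<m$. The projection of this set to $\RR^m$ has measure zero, and Fubini's theorem finishes the proof.
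\end{proof}

\subsection{Completeness results for $\BF$}

We can now prove the main result.

\begin{theorem}[completeness]\label{main}
Let $h$ be the random $\ee$-perturbation of any $C^1$ function $h_0$, for any $\ee>0$. Almost surely, the following holds for all $A,B\in\BF$:
\[
L_a=L_b,\qquad S(A)=S(B)\ \text{a.e.},\qquad T_h(A)=T_h(B)\qquad\Longrightarrow\qquad A=B .
\]
In particular, the map $A\mapsto\big(\beta(A),S(A),T_h(A)\big)$ from $\BF$ to $L^1(\RR)^3$ is injective.
\end{theorem}

\begin{proof}
Consider the pairs $(M,W)$ as in Lemma~\ref{generic} with $M\in\mathcal M$ and $W$ rational. There are countably many, so almost surely the conclusion of that lemma holds for all of them. Fix such an $h$.

Suppose that $A\ne B$ satisfy the three equalities. Then $L=L_a=L_b>0$. Let $\ell_1,\dots,\ell_m$ be the lengths with $P_\ell\ne0$, and put
\[
p_j=\ell_j/L,\qquad f_j=(1-z^{\ell_j})P_{\ell_j},\qquad g_j=(1-z^{\ell_j/2})^2P_{\ell_j}.
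\]
This is a linked system with $\theta=L/2$ and $\kappa=1$. By Lemma~\ref{jumps},
\begin{equation}\label{two}
\sum_j\eta(p_j)f_j=0\qquad\text{and}\qquad\sum_jh(p_j)g_j=0 .
\end{equation}
By the first identity and Lemma~\ref{manifolds}, the point $p$ lies on some $M\in\mathcal M$ of dimension less than $\rho$. Now expand the $g_j$ in a basis of their $\QQ$-span. This basis remains independent over $\RR$. Hence the second identity says that $W(h(p_1),\dots,h(p_m))^\top=0$ for a rational $\rho\times m$ matrix $W$ of rank $\rho$. Since the $p_j$ are distinct, this contradicts the choice of $h$.

The last statement follows because $L_a=\int\beta(A)$ and $T_h(A)$ is continuous.
\end{proof}

The ES-function of \cite{AGS} uses closed intervals, whereas the life entropy curve of \cite[Example 2]{CL} uses half-open ones. This makes no difference in $L^1$. However, if the values at the jumps are kept, the silhouette can be replaced by a second step summary.

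\begin{theorem}[completeness with pointwise values]\label{pointwise}
For $h$ as in Theorem~\ref{main}, almost surely the following holds for all $A,B\in\BF$: if $L_a=L_b$, $S(A)=S(B)$ everywhere and $S_h(A)=S_h(B)$ a.e., then $A=B$.
\end{theorem}

\begin{proof}
Repeat the previous proof with $f_j=P_{\ell_j}$ and $g_j=(1-z^{\ell_j})P_{\ell_j}$. This is a linked system with $\theta=L$ and $\kappa=0$, and \eqref{two} follows from parts (c) and (a) of Lemma~\ref{jumps}.
\end{proof}

\begin{remark}
Lemma~\ref{generic} only uses the randomness of $c_1,\dots,c_m$, and $m\le n_a+n_b$ in both theorems. So, for barcodes with at most $n$ intervals, the series in Definition~\ref{random} can be cut at degree $2n$. By Theorem~\ref{powers} below, no polynomial weight works for all $n$.
\end{remark}

\subsection{Stability results}

The three functions of Theorem~\ref{main} are stable, with constants that do not depend on the number of intervals. We split each term as in \cite[Lemma 1]{CL}.

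\begin{proposition}[stability]\label{stable}
Let $h$ be a $C^1$ weight with $|h(p)|\le C$ and $|p\,h'(p)|\le C$ on $(0,1]$. Then, for all $A,B\in\BF$,
\[
\|S_h(A)-S_h(B)\|_1\le6C\,d_1(A,B),\qquad\|T_h(A)-T_h(B)\|_\infty\le3C\,d_1(A,B).
\]
\end{proposition}

\begin{proof}
Index the intervals by an optimal pairing. Let $\delta_i$ be the cost of the $i$-th pair and let $m_i=\min\{\ell_i^a,\ell_i^b\}$. Put $\Delta_i=m_i|h(p_i^a)-h(p_i^b)|$ if $m_i>0$, and $\Delta_i=0$ otherwise.

In each pair, first give the shorter interval the weight of the longer one, and then move its endpoints. The corresponding term of $S_h$ changes by at most $\Delta_i+2C\delta_i$ in $L^1$. The term of $T_h$ changes by at most $\Delta_i/2+C\delta_i$ in $L^\infty$. So it is enough to prove that $\sum_i\Delta_i\le4C\,d_1(A,B)$.

We have $|h(p)-h(p')|\le C|\ln(p/p')|$, and $\min\{x,y\}\,|\ln(x/y)|\le|x-y|$ for $x,y>0$. Since $\sum_im_i\le\min\{L_a,L_b\}$,
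\[
\sum_i\Delta_i\le C\sum_{m_i>0}m_i\Big(\Big|\ln\frac{\ell_i^a}{\ell_i^b}\Big|+\Big|\ln\frac{L_a}{L_b}\Big|\Big)\le C\sum_i|\ell_i^a-\ell_i^b|+C|L_a-L_b|\le4C\sum_i\delta_i .\qedhere
\]
\end{proof}

The proposition applies to the Betti curve with $C=1$, to the ES-function with $C=1/\ln2$, and to every $\ee$-perturbation of $p^q$ with $q\ge0$. Combining it with Theorem~\ref{main}, we obtain a converse to stability.

\begin{corollary}[inverse stability]\label{inverse}
Let $h$ be a random perturbation of $p^q$, with $q\ge0$. Almost surely, for all $n$, $R>0$ and $\alpha>0$ there is $\delta>0$ with the following property. If $A$ and $B$ have at most $n$ intervals each, all contained in $[0,R]$, then
\[
|L_a-L_b|+\|S(A)-S(B)\|_1+\|T_h(A)-T_h(B)\|_\infty<\delta\quad\Longrightarrow\quad d_1(A,B)<\alpha .
\]
\end{corollary}

\begin{proof}
These barcodes form a compact space for $d_1$, being a continuous image of $\{(x,y):0\le x\le y\le R\}^n$. On this space the map $A\mapsto(L_a,S(A),T_h(A))$ is continuous and injective. Hence its inverse is uniformly continuous.
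\end{proof}

\section{Incomplete families of summary functions}

In this section we show that Theorem~\ref{main} needs both steps and tents, and that it needs a weight other than the usual ones. For $Q\in\cR_\ZZ$, let $\|Q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{realize}
Let $\ell_1,\dots,\ell_m>0$ be distinct, and let $Q_1,\dots,Q_m\in\cR_\ZZ$ be not all zero. There are barcodes $A\ne B$ with the same multiset of lengths, and with at most $\sum_j\|Q_j\|$ intervals each, such that $P_{\ell_j}=(1-z)Q_j$ and all other $P_\ell$ vanish.
\end{lemma}

\begin{proof}
For each term $cz^x$ of $(1-z)Q_j$, put $|c|$ copies of $[x,x+\ell_j)$ in $A$ if $c>0$, and in $B$ if $c<0$. The coefficients of $(1-z)Q_j$ add up to zero. So both barcodes receive the same number of intervals of length $\ell_j$, namely $\frac12\|(1-z)Q_j\|\le\|Q_j\|$.
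\end{proof}

\begin{lemma}[cf.\ \cite{HR}]\label{hobby}
Let $H:[\alpha,\alpha']\to\RR^k$ be continuous, with $\alpha<\alpha'$. There are distinct points $p_1,\dots,p_m\in[\alpha,\alpha']$, with $2\le m\le k+2$, and $e_j\in\{\pm1,\pm2\}$ such that $\sum_je_jH(p_j)=0$.
\end{lemma}

\begin{proof}
For $u=(u_0,\dots,u_k)$ in the unit sphere of $\RR^{k+1}$, let $t_0=\alpha$ and $t_{i+1}=t_i+u_i^2(\alpha'-\alpha)$. The map
\[
u\mapsto\sum_{i=0}^k\operatorname{sign}(u_i)\big(H(t_{i+1})-H(t_i)\big)
\]
is continuous and odd, so it has a zero by the Borsuk--Ulam theorem. At that zero, discard the degenerate intervals $[t_i,t_{i+1}]$ and merge consecutive intervals with the same sign. The resulting relation has coefficients $\pm1$ at $\alpha$ and $\alpha'$, and $\pm2$ at the remaining division points.
\end{proof}

\subsection{Families of a single kind}

\begin{theorem}[one kind is not enough]\label{oneshape}
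Let $h_1,\dots,h_k$ be any weights.
\begin{itemize}
\item[(a)] There are $A\ne B$ in $\BF$ with $S_{h_i}(A)=S_{h_i}(B)$ a.e.\ for all $i$.
\item[(b)] There are $A\ne B$ in $\BF$ with $T_{h_i}(A)=T_{h_i}(B)$ for all $i$ and $\beta(A)=\beta(B)$ a.e.
\end{itemize}
In both cases $A$ and $B$ can be chosen with the same multiset of lengths, and hence with the same total length and persistent entropy.
\end{theorem}

\begin{proof}
Let $H=(h_1,\dots,h_k)$ and $0<\delta\le\frac14$. Apply Lemma~\ref{hobby} on $[\delta,2\delta]$ and on $[3\delta,4\delta]$. We get two relations $\sum_{j\in I}e_jH(p_j)=0$ and $\sum_{j\in I'}e_jH(p_j)=0$, with disjoint index sets and with all the $p_j$ distinct.

For (a), put $Q_j=e_j\prod_{i\in I\setminus\{j\}}(1-z^{p_i})$ for $j\in I$. Then
\[
\sum_{j\in I}H(p_j)(1-z^{p_j})Q_j=\Big(\sum_{j\in I}e_jH(p_j)\Big)\prod_{i\in I}(1-z^{p_i})=0 .
\]

For (b), put
\[
Y_j=e_j\prod_{i\in I\setminus\{j\}}(1-z^{p_i/2})^2\quad(j\in I),\qquad b=\sum_{j\in I}(1-z^{p_j})Y_j .
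\]
Define $Y_j$ for $j\in I'$, and $b'$, in the same way from the second relation. If $b=0$, take $Q_j=Y_j$ on $I$ and $Q_j=0$ on $I'$. Otherwise, take $Q_j=b'Y_j$ on $I$ and $Q_j=-bY_j$ on $I'$. In either case the $Q_j$ are not all zero, and
\[
\sum_jH(p_j)(1-z^{p_j/2})^2Q_j=0,\qquad\sum_j(1-z^{p_j})Q_j=0 .
\]

In both constructions, $\sum_j\|Q_j\|$ is bounded by a number depending only on $k$. So, if $\delta$ is small enough, Lemma~\ref{realize} with $\ell_j=p_j$ gives two barcodes of the same total length $L<1$. Add one common interval of length $1-L$ to both. The difference polynomials do not change and the total length becomes $1$. The claims now follow from Lemma~\ref{jumps}.
\end{proof}

\subsection{Families with power and entropy weights}

The weights $1$, $\eta$ and $p^q$ lie in a finite-dimensional space of functions that is invariant under dilations. This property alone prevents completeness, even when steps and tents are mixed.

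\begin{theorem}[the usual weights are not enough]\label{powers}
Let $\mathcal H$ be a finite-dimensional space of continuous functions on $(0,\infty)$ such that $p\mapsto h(\lambda p)$ belongs to $\mathcal H$ whenever $h\in\mathcal H$ and $\lambda>0$. There are $A\ne B$ in $\BF$, with the same multiset of lengths, such that $S_h(A)=S_h(B)$ and $T_h(A)=T_h(B)$ everywhere for all $h\in\mathcal H$.

In particular, given exponents $q_1,\dots,q_k$, there are two different barcodes with the same persistent entropy, Betti curve, ES-function, NES-function and power-weighted silhouettes of orders $q_1,\dots,q_k$.
\end{theorem}

\begin{proof}
Let $H$ be the vector formed by a basis of $\mathcal H$. Lemma~\ref{hobby} on $[1,2]$ gives a relation $\sum_je_jH(p_j)=0$. By dilation invariance,
\begin{equation}\label{dilate}
\sum_je_jH(\lambda p_j)=0\qquad\text{for all }\lambda>0 .
\end{equation}
The multiplicative group generated by the $p_j$ is isomorphic to $\ZZ^d$ for some $d\ge1$. Let $\Gamma_N$ be the subset corresponding to $\{-N,\dots,N\}^d$, and fix $N_0$ such that every $p_j$ lies in $\Gamma_{N_0}$.

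For each $\lambda\in\Gamma_N$, equation \eqref{dilate} is a rational relation among the vectors $H(\ell)$ with $\ell\in\Gamma_{N+N_0}$. These relations are independent, because the largest length involved, $\lambda\max_jp_j$, is different for different $\lambda$. So the $\QQ$-span of these vectors has dimension
\[
D\le(2N+2N_0+1)^d-(2N+1)^d .
\]
Fix $N$ so large that $3D<|\Gamma_{N+N_0}|=(2N+2N_0+1)^d$, and consider the system
\[
\sum_{\ell\in\Gamma_{N+N_0}}H(\ell)\,z^{\theta\ell}\,Q_\ell=0\qquad\text{for }\theta=0,\tfrac12,1 .
\]
Expanding the $H(\ell)$ in a basis of their $\QQ$-span, we see that it is enough to solve $3D$ homogeneous linear equations with coefficients in the integral domain $\cR_\QQ$. There are more unknowns than equations. So there is a nonzero solution over the fraction field and, after clearing denominators, one with all $Q_\ell\in\cR_\ZZ$.

Let $A$ and $B$ be given by Lemma~\ref{realize}, and let $L$ be their common total length. For $h\in\mathcal H$, the function $\ell\mapsto h(\ell/L)$ lies in $\mathcal H$. Hence $\sum_\ell h(\ell/L)z^{\theta\ell}P_\ell=0$ for $\theta=0,\frac12,1$, and the three sums of Lemma~\ref{jumps} vanish.

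For the last statement, take $\mathcal H$ to be the span of $1$, $p$, $p\log_2p$ and $p^{q_1},\dots,p^{q_k}$. Persistent entropy and all the normalizing constants depend only on the multiset of lengths.
\end{proof}

\section{Conclusions and future work}

The complementarity observed in \cite{AGS} has an exact form. As elements of $L^1$, finitely many weighted Betti curves always lose information, and so do finitely many silhouettes. Yet the total length, the ES-function and one unnormalized silhouette with a generic weight form a complete and stable invariant of finite barcodes.

Several questions remain open. Our argument shows that almost every weight works, but it does not exhibit one in closed form. It gives neither a reconstruction algorithm nor an explicit $\delta$ in Corollary~\ref{inverse}, so we make no claim about summaries sampled on a grid. We also do not know whether the total length can be dropped from Theorem~\ref{main}, or whether the theorem remains true for the NES-function and the normalized silhouette when their normalizing constants are discarded.

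\end{document}
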